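# Does determinism make RML monitoring tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

RML is a language for runtime verification whose monitors rewrite the terms of a trace calculus. The calculus was made deterministic for efficiency, and we ask what this guarantees in the worst case. We exhibit one specification, with four equations and no variables, for which checking a trace is PSPACE-complete. If event matching is efficient and binds only values carried by events, then every specification can be monitored in space $O(N\log N)$ on traces of size $N$. Under the same assumption, polynomial time suffices when no group of mutually recursive subterms contains both a shuffle and an intersection that recurs on both sides. Finally, the variable-free specifications over finitely many events that never recur through the left operand of a shuffle capture exactly alternating linear time, up to linear-time reductions.

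## 1 Introduction

In runtime verification (RV), a monitor generated from a specification inspects the events of a running system. The specification is written once, while the trace keeps growing. The relevant cost is therefore that of a fixed specification, as a function of the trace.

RML [2] compiles specifications into a trace calculus with concatenation, union, intersection, shuffle, variables and recursion. When both operands of a concatenation, union or shuffle could take an event, the left one does. Ancona, Ferrando and Mascardi [1] study the semantic price of this choice. They justify it by performance: the monitor does not backtrack, and an exponential growth of its state is avoided.

Determinism does ensure that the monitor holds a single term, but that term may be large. For instance, $t=a\cdot(t\wedge t)$ doubles at each event. This example is harmless, because the copies can be shared. Is every example harmless, given a sufficiently good implementation? To our knowledge, this question has not been studied.

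The answer is negative unless P = PSPACE, and left preference itself supplies the mechanism. A shuffle hides from its right operand the events taken by its left operand, so the copies made by intersection can receive different traces. A concatenation starts its right operand when its left operand stops, so the copies can return results.

We prove the following. The upper bounds rely on the assumption about event matching stated in Section 3.

1. One variable-free specification has a PSPACE-complete monitoring problem. Every specification can be monitored in space $O(N\log N)$ (Theorems 1 and 3).
2. Variable-free specifications simulate alternating Turing machines with a constant number of events per step. Over finitely many events, and without recursion through the left operand of a shuffle, the converse holds too (Theorems 2 and 4).
3. A condition on the recursion, which a compiler can check, guarantees that the usual rewriting monitor takes polynomial time if it shares equal subterms. The condition allows variables, and holds whenever intersection or shuffle is absent (Theorem 5).

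Section 2 collects the complexity-theoretic tools and Section 3 recalls the calculus. Sections 4 and 5 prove the lower and upper bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Technical background

**Traces:** All traces are finite, and $\lambda$ is the empty trace.

**Alternation:** $\mathrm{ATIME}(T)$ is the class of languages decided by multitape alternating Turing machines whose branches all halt in $O(T(n))$ steps. We recall that $\mathrm{ATIME}(n)\subseteq\mathrm{DSPACE}(n)$ [5].

**Hard problems:** It is PSPACE-complete to decide the truth of
$$\exists y_1\forall y_2\cdots\exists y_{m-1}\forall y_m\ \varphi,$$
where $m$ is even and $\varphi$ is in conjunctive normal form (CNF) [6]. We may assume that no clause contains complementary literals.

Two side results use standard hypotheses [7, 8]. The exponential time hypothesis (ETH) excludes time $2^{o(k)}$ for 3-SAT with $k$ clauses. Its strong form (SETH) excludes, for every $\delta>0$, time $(2-\delta)^m|\varphi|^{O(1)}$ for satisfiability of CNFs $\varphi$ with $m$ variables.

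**Erasers:** Over a fixed finite alphabet, an *eraser* is an expression
$$R=B_0^*a_1B_1^*\cdots a_kB_k^*,$$
where the $a_i$ are letters and the $B_i$ are sets of letters. It relates $w_0a_1w_1\cdots a_kw_k$ to $w_0w_1\cdots w_k$ whenever $w_i\in B_i^*$ for all $i$. This relation is a partial function if $a_{i+1}\notin B_i$ for all $i<k$. Removing a given prefix, or a given suffix, is also a partial function defined by an eraser.

**Lemma 1.** *Given words $w,w'$ and erasers $R_1,\dots,R_f$, one can decide in alternating linear time whether their composition relates $w$ to $w'$.*

*Proof.* Put $\ell=|w|$. On each instance we first check that $|w|-|w'|$ is the total number of letters to be erased. An instance passing this check has size $O(\ell+f+1)$. We then alternate two reductions.

- If $f\ge2$, cut the list in the middle and guess the intermediate word, of length at most $\ell$. Universally choose one half.
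- If $\ell\ge2$, cut $w$ in the middle and guess a cut of $w'$. For each eraser guess an index $j$, and cut it into $B_0^*\cdots a_jB_j^*$ and $B_j^*a_{j+1}\cdots B_k^*$. Universally choose all the left parts or all the right parts.

In both cases, the instance is positive iff both parts are positive for some guess. For the second reduction, a cut of an eraser's input induces cuts of the eraser and of its output. Conversely, the parts can be rejoined because $B_j^*B_j^*=B_j^*$.

A pair of reductions takes linear time and halves both $\ell$ and $f$, rounding up. Instances with $\ell,f\le1$ have constant size, so the total time is linear. ∎

## 3 The RML trace calculus

**Syntax.** Terms are possibly infinite trees, with finitely many distinct subterms, generated by
$$t::=\epsilon\ \mid\ \theta\ \mid\ t\cdot t\ \mid\ t\wedge t\ \mid\ t\vee t\ \mid\ (t\,|\,t)\ \mid\ \{\mathsf{let}\ x;t\}.$$
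Here $\theta$ is an event type pattern, which may contain variables. We present terms by recursive equations. Concatenation binds most tightly, and operators associate to the right.

**Semantics.** We use the transition system of [1]. *Nullability* is defined inductively: $\epsilon$ is nullable, patterns are not, a union is nullable if some operand is, and any other term is nullable if all its operands are.

A step $t\xrightarrow{e}t';\sigma$ consumes the event $e$ and generates a substitution $\sigma$ from variables to data values.

- A pattern $\theta$ steps to $\epsilon$ and generates $\mathit{match}(e,\theta)$, if this is defined.
- $t_1\vee t_2$ makes the step of $t_1$ if there is one, and otherwise that of $t_2$.
- $t_1\wedge t_2$ steps to $t_1'\wedge t_2'$ if both operands step with compatible substitutions. It generates their union.
- $t_1|t_2$ steps to $t_1'|t_2$ if $t_1$ steps, and otherwise to $t_1|t_2'$ if $t_2$ steps. The substitution is that of the moving operand.
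- $t_1\cdot t_2$ steps to $t_1'\cdot t_2$, with the same substitution, if $t_1$ steps. Otherwise, if $t_1$ is nullable, it makes the step of $t_2$.
- Suppose $t\xrightarrow{e}t';\sigma$. If $\sigma$ binds $x$, then $\{\mathsf{let}\ x;t\}$ steps to $t'$ with $\sigma(x)$ substituted for $x$. Otherwise it steps to $\{\mathsf{let}\ x;t'\}$. In both cases it generates $\sigma$ without $x$.

In all other cases the term *refuses* $e$. Substitutions replace free variables only, and do not affect nullability. In a step, the free variables of $t'$ and the domain of $\sigma$ are free in $t$ [1, Section 3].

**Contractivity.** The *graph* of $t$ has the distinct subterms of $t$ as nodes, with edges from terms to their operands. Its number of nodes is $|t|$, and its strongly connected components are called *components*. An edge is *guarded* if it leads to the right operand of a concatenation whose left operand is not nullable.

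A term is *contractive* if every cycle contains a guarded edge. The RML compiler enforces this condition, and steps and substitutions preserve it. By induction along unguarded edges, a contractive term either refuses a given event or has exactly one step on it.

**The monitoring problem.** A *specification* is a closed contractive term. The term reached by consuming a trace is the *residual*. The trace is *accepted* if the residual exists and is nullable. We study membership in the set $L(t)$ of accepted traces, with $t$ fixed unless stated otherwise. We write $n$ for the number of events in the input and $N\ge n$ for its size in bits.

The calculus leaves $\mathit{match}$ unspecified, so upper bounds need an assumption about it.

**Assumption (M).** The function $\mathit{match}(e,\theta)$ is computable in polynomial time and linear space, and binds variables of $\theta$ only to values occurring in $e$.

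**Definition 1.** A specification is:

- *plain* if it has no variables, the event universe is finite, and each pattern matches a single event, with which we identify it;
- *right-handed* if no cycle uses the edge from a shuffle to its left operand;
- *unmixed* if no component contains both a shuffle and a *branching* intersection, that is, one whose two operands both lie in that component.

Plain specifications satisfy (M). For a finite set $A$ of events, $A^*$ denotes the term $t=(\bigvee_{e\in A}e)\cdot t\vee\epsilon$.

## 4 Lower bounds

All specifications in this section are plain.

### 4.1 Growing and evaluating a tree

Offer the events of a trace $p$ in order to a term $F$, skipping those it refuses. Let $F/p$ be the term reached, and $\mathrm{rest}(F,p)$ the trace of skipped events. The shuffle rule gives:

> (∗) $F|s$ consumes $p$ iff $s$ consumes $\mathrm{rest}(F,p)$. If $s$ thereby reaches $s'$, then $F|s$ reaches $(F/p)\,|\,s'$.

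Fix events $\mathtt g,\mathtt u,\mathtt v$. Given specifications $F_0,F_1$ that do not mention these events, and any specification $Z$, define
$$
\begin{aligned}
X&=\mathtt g\cdot\big((F_0|X)\wedge(F_1|X)\big)\cdot H\ \vee\ Z,\\
H&=\mathtt u\cdot\mathtt v\cdot(\mathtt u\vee\epsilon)\ \vee\ \mathtt v.
\end{aligned}\tag{1}
$$
Each $\mathtt g$ adds a level to a binary tree. A node reports a bit through the event at which it stops, and $H$ turns the reports of two children into their NAND.

**Definition 2.** Suppose $s$ consumes $w$ and reaches a nullable term $s'$. We say that $s$ *yields 0* on $w$ if $s'$ refuses $\mathtt u$. It *yields 1* on $w$ if $s'$ consumes $\mathtt u$ and becomes a nullable term that refuses $\mathtt v$.

**Lemma 2.** *Let $m\ge0$ and let $p$ be a trace without $\mathtt g,\mathtt u,\mathtt v$. For bit strings $y$, define $p_\lambda=p$ and $p_{yb}=\mathrm{rest}(F_b,p_y)$. Assume that:*

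- *$F_b/p_y$ is nullable whenever $|y|<m$ and $b\in\{0,1\}$;*
- *$Z$ yields a bit $f(y)$ on $p_y$ whenever $|y|=m$.*

*For $|y|<m$ put $f(y)=\neg(f(y0)\wedge f(y1))$. Then $X$ yields $f(\lambda)$ on $\mathtt g^m p\,(\mathtt{uv})^m$.*

*Proof.* We show by induction on $h=m-|y|$ that $X$ yields $f(y)$ on $\mathtt g^hp_y(\mathtt{uv})^h$. For $h=0$, the first alternative of $X$ is not nullable and refuses the first event of $p_y\mathtt u$. Hence $X$ behaves as $Z$.

Let $h>0$. After $\mathtt g$, the residual behaves as $Y\cdot H$, where $Y=(F_0|X)\wedge(F_1|X)$. For $w=\mathtt g^{h-1}p_y(\mathtt{uv})^{h-1}$ we have
$$\mathrm{rest}(F_b,w)=\mathtt g^{h-1}p_{yb}(\mathtt{uv})^{h-1}.$$
The term $F_b/w=F_b/p_y$ is nullable and refuses $\mathtt u$ and $\mathtt v$. By (∗) and the induction hypothesis, $F_b|X$ yields $f(yb)$ on $w$. Thus $Y\cdot H$ consumes $w$ and reaches $Y'\cdot H$ with $Y'$ nullable.

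If $f(y0)=f(y1)=1$, then $Y'$ consumes $\mathtt u$, remains nullable, and refuses $\mathtt v$. So $H$ takes $\mathtt v$ and becomes $\epsilon$. Therefore $X$ yields 0 on $\mathtt gw\mathtt{uv}$.

Otherwise $Y'$ refuses $\mathtt u$. Then $H$ takes $\mathtt{uv}$ and becomes $\epsilon\cdot(\mathtt u\vee\epsilon)$, so $X$ yields 1. ∎

Two levels of NAND form a disjunction of conjunctions. Under the hypotheses of Lemma 2, for even $m$ we therefore have
$$\mathtt g^mp\,(\mathtt{uv})^m\mathtt u\in L(X)\iff\exists y_1\forall y_2\cdots\exists y_{m-1}\forall y_m\ f(y_1\cdots y_m)=1.\tag{2}$$
When the right side is false, the last event is refused.

### 4.2 A PSPACE-hard specification

Over the eight events $\mathtt g,\mathtt u,\mathtt v,\mathtt 0,\mathtt 1,\mathtt d,\mathtt q,\mathtt z$, define
$$
\begin{aligned}
U&=\mathtt g\cdot\big((F_0|U)\wedge(F_1|U)\big)\cdot\big(\mathtt u\cdot\mathtt v\cdot(\mathtt u\vee\epsilon)\vee\mathtt v\big)\ \vee\ \mathtt u\ \vee\ Q,\\
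F_0&=(\mathtt 0\cdot Q\vee\mathtt 1\vee\mathtt d)\cdot\mathtt z\cdot F_0\ \vee\ \epsilon,\\
F_1&=(\mathtt 1\cdot Q\vee\mathtt 0\vee\mathtt d)\cdot\mathtt z\cdot F_1\ \vee\ \epsilon,\\
Q&=\mathtt q\cdot Q\ \vee\ \epsilon.
\end{aligned}
$$
This is (1) with $Z=\mathtt u\vee Q$. It is contractive and right-handed. Each leaf of the tree will represent an assignment, and will receive one $\mathtt q$ for each clause that the assignment falsifies.

**Theorem 1.** *$L(U)$ is PSPACE-hard. This holds even on traces promised either to be accepted or to have their last event refused.*

*Proof.* Take a quantified formula as in Section 2. Encode each clause by the block
$$\ell_1\cdots\ell_m\,\mathtt q\,\mathtt z^m,$$
where $\ell_i$ is $\mathtt 1$ if the clause contains $y_i$, $\mathtt 0$ if it contains $\neg y_i$, and $\mathtt d$ otherwise. Let $p$ be the concatenation of the blocks.

Consider $F_b$ on a block $\ell_i\cdots\ell_m\mathtt q^\delta\mathtt z^{m-i+1}$, with $\delta\in\{0,1\}$. It takes $\ell_i$ and skips the other $\ell_j$. It takes $\mathtt q$, if present, exactly when $\ell_i=b$. It then takes the first $\mathtt z$ and skips the others. The resulting term $\epsilon\cdot F_b$ is nullable and behaves as $F_b$.

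By induction on $i=|y|$, a clause therefore contributes to $p_y$ the block
$$\ell_{i+1}\cdots\ell_m\,\mathtt q^\delta\,\mathtt z^{m-i},$$
where $\delta=1$ iff the partial assignment $y$ satisfies none of its literals. In particular, for $|y|=m$ we have $p_y=\mathtt q^j$, where $j$ is the number of clauses falsified by $y$.

The term $\mathtt u\vee Q$ yields 1 on $\lambda$, and 0 on $\mathtt q^j$ for $j>0$. By (2), $U$ accepts $\mathtt g^mp(\mathtt{uv})^m\mathtt u$ if the formula is true, and refuses its last event otherwise. This trace is computable in logarithmic space. ∎

The promise shows that hardness also applies to monitors that only report violations.

### 4.3 Simulating alternating machines

We now place a deterministic machine at each leaf. The trace repeatedly offers all the operations the machine could perform, and an intersection selects the right one.

**Theorem 2.** *Let $M$ be an alternating Turing machine whose branches halt within $T(n)>n$ steps. There are a plain right-handed specification $t$, a trace $o$ and a constant $c$ such that, for every input $w=a_1\cdots a_n$ and every even $m\ge cT(n)$,*
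$$M\text{ accepts }w\iff \mathtt g^m\,a_1o\cdots a_no\,(\mathtt{r01}\,o)^m\,(\mathtt{uv})^m\,\mathtt u\in L(t).$$

*Proof.* Assume that the input alphabet $\Sigma$ is disjoint from all auxiliary events.

*A stack machine.* We construct a deterministic machine $D$ with $k$ stacks, which reads $wy$ for $y\in\{\mathtt0,\mathtt1\}^m$. On each symbol it performs at most one push or pop. After a pop, its next state may depend on the popped symbol. It marks bottom symbols, and never pops an empty stack.

The machine stores $w$ and simulates one branch of $M$, with two stacks per tape. It resolves existential binary choices with the next bit of $y$ of odd index, and universal ones with the next bit of even index. When $M$ halts, $D$ empties its stacks and idles, remembering the answer.

For a suitable $c$ and all even $m\ge cT(n)$, the stacks are empty after every $wy$, and
$$M\text{ accepts }w\iff\exists y_1\forall y_2\cdots\forall y_m\ (D\text{ accepts }wy).\tag{3}$$

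*The leaf.* Let $O$ be the set of events $\mathtt{push}_{j,\gamma}$ and $\mathtt{pop}_{j,\gamma}$, for all stacks $j$ and stack symbols $\gamma$. Let $o$ list each event of $O$ once. For each state $q$ of $D$, put
$$C_q=\bigvee_{a\in\Sigma\cup\{\mathtt0,\mathtt1\}}a\cdot C_{q,a}\ \vee\ \epsilon,$$
with the further alternative $\mathtt u$ if $q$ is accepting. According to the transition of $D$ on $(q,a)$, the term $C_{q,a}$ is
$$C_{q'},\qquad\mathtt{push}_{j,\gamma}\cdot C_{q'},\qquad\text{or}\qquad\bigvee_\gamma\mathtt{pop}_{j,\gamma}\cdot C_{q'(\gamma)}.$$
Stack $j$ is represented by
$$P_j=\bigvee_\gamma\mathtt{push}_{j,\gamma}\cdot P_j\cdot\mathtt{pop}_{j,\gamma}\cdot P_j\ \vee\ \epsilon.$$
After a legal sequence of operations, its residual allows every push and only the pop of the top symbol. It is nullable iff the stack is empty.

Let $A_j$ contain all events except the operations on stack $j$, and let $q_0$ be the initial state. Define
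$$Z=\big(C_{q_0}\wedge(P_1|A_1^*)\wedge\cdots\wedge(P_k|A_k^*)\big)\ \big|\ O^*.$$
On a block $ao$, the intersection consumes $a$. From $o$ it consumes exactly the operation performed by $D$, if there is one, because this is the only operation allowed by both the control and the stacks. The other events go to $O^*$. By induction on the blocks, $Z$ yields the answer of $D$ on
$$a_1o\cdots a_no\,y_1o\cdots y_mo.\tag{4}$$

*The tree.* Let $t$ be (1) with this $Z$, with $F_0=\mathtt r\cdot\mathtt1$ and with $F_1=\mathtt r\cdot\mathtt0$. It is contractive and right-handed. Take $p=a_1o\cdots a_no(\mathtt{r01}o)^m$.

On $p_y$ with $|y|<m$, the term $F_b$ replaces the first remaining $\mathtt{r01}$ by $b$ and becomes $\epsilon$. Hence $p_y$ is (4) when $|y|=m$. The claim follows from (2) and (3). ∎

**Corollary 1.** *Under ETH, some fixed plain specification cannot be monitored in time $2^{o(n/\log n)}$.*

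*Proof.* A 3-CNF with $k$ clauses and consecutively numbered variables takes $O(k\log k)$ bits. In alternating linear time one can guess an assignment, universally choose a clause, and look up its three variables by counting down their indices. Theorem 2 gives an equivalent trace of length $O(k\log k)$. ∎

**Remark.** Sharing subterms fails unconditionally. Keep $F_0,F_1$ from the proof of Theorem 2 and take $Z=\mathtt0\cdot Z\cdot\mathtt u\vee\mathtt1\cdot Z\cdot\mathtt v\vee\epsilon$. After the $4m$ events $\mathtt g^m(\mathtt{r01})^m$, the residual of $X$ contains the residual of $Z$ after every $y\in\{\mathtt0,\mathtt1\}^m$. These $2^m$ subterms have different languages, because the shortest trace accepted by each encodes $y$ in reverse.

## 5 Upper bounds

### 5.1 Decomposing runs

A subterm is affected by its context in two ways: it receives some of the events, and its free variables are instantiated at certain times. Recording both lets us evaluate it in isolation.

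Fix a specification $t$ with $d$ variables, satisfying (M), and a trace $e_1\cdots e_n$. A *schedule* $\rho$ is a partial map from variables to pairs $(k,\nu)$, where $1\le k\le n$ and $\nu$ is a value occurring in the trace. Let $\rho_k$ be the substitution formed by the entries with time $k$. There are at most $(nN+1)^d$ schedules.

**Definition 3.** A *task* is a triple $(s,I,\rho)$, where $s$ is a subterm of $t$, $I\subseteq\{1,\dots,n\}$ and $\rho$ is a schedule. Its run starts from $s$. For $k=1,\dots,n$, it makes the step on $e_k$ if $k\in I$, and then in any case applies $\rho_k$.

The task *succeeds* if no event is refused. Its *outcome* then consists of the nullability of the final term and the substitution generated at time $\max I$, taken to be empty if $I=\emptyset$.

The run of $(t,\{1,\dots,n\},\emptyset)$ is the run of the monitor. Write $I_{\le j}=\{i\in I: i\le j\}$. A task with $I\ne\emptyset$ and compound $s$ has the following *children* and *side conditions*.

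- **$s=s_1\vee s_2$.** The child is $(s_1,I,\rho)$ if $(s_1,\{\min I\},\rho)$ succeeds, and $(s_2,I,\rho)$ otherwise.
- **$s=s_1\wedge s_2$.** The children are $(s_1,I,\rho)$ and $(s_2,I,\rho)$. The side condition is that, for each $j\in I$, the two tasks $(s_i,I_{\le j},\rho)$ succeed with compatible substitutions.
- **$s=s_1|s_2$.** Start with $J=\emptyset$. Scan $I$ in increasing order, adding $j$ to $J$ whenever $(s_1,J\cup\{j\},\rho)$ succeeds. The children are $(s_1,J,\rho)$ and $(s_2,I\setminus J,\rho)$.
- **$s=s_1\cdot s_2$.** Let $J$ be the longest initial segment of $I$ such that $(s_1,J,\rho)$ succeeds. The children are $(s_1,J,\rho)$ and $(s_2,I\setminus J,\rho)$. The side condition is that $J=I$ or the first child ends in a nullable term.
- **$s=\{\mathsf{let}\ x;s_1\}$.** Let $\rho'$ be $\rho$ without $x$. Find the least $j\in I$ such that $(s_1,I_{\le j},\rho')$ succeeds with a substitution binding $x$, say to $\nu$. The child is $(s_1,I,\rho'[x\mapsto(j,\nu)])$, or $(s_1,I,\rho')$ if there is no such $j$.

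**Lemma 3.** *Such a task succeeds iff its side condition, if any, holds and its children succeed. In that case:*

1. *Its final term is the final term of a child, or the operator of $s$ applied to the final terms of the children.*
2. *That term is nullable iff the final terms of all children are.*
3. *Its substitution is the union of those of the children whose set contains $\max I$, with $x$ removed in the let case.*

*Proof.* Follow the run by induction on time. Substitutions distribute over binary operators, so each operand, while present, runs under $\rho$ on the events that it receives.

In a union, the first event selects the operand. In an intersection, both operands receive every event, and their substitutions must agree at each step.

In a shuffle, just before time $j$ the left operand has consumed the events indexed by the part of $J$ already built. The test therefore adds $j$ exactly when that operand takes $e_j$.

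In a concatenation, the left operand runs until its first refusal. It must then be nullable, and all remaining events go to the right operand.

In a let-block, outer substitutions do not affect $x$, so the body runs under $\rho'$ until it first binds $x$. At that time $j$, the block is removed and $\nu$ is substituted for $x$. From then on $x$ is not free, so the outer entry for $x$ has no effect and no step binds $x$ again. This is the run of the stated child.

Claims 1–3 follow in each case from the corresponding rule. ∎

Lemma 3 gives a recursive algorithm for success and outcomes. It tests side conditions before evaluating children. Tasks with empty $I$, and tasks whose term is $\epsilon$ or a pattern, are solved directly.

**Lemma 4.** *Along a chain of recursive calls the sets are nested, and at most $n|t|$ calls have a nonempty set.*

*Proof.* Every call passes to an operand and a subset. Along a guarded edge the subset is proper, since $J=\emptyset$ would violate the side condition. Unguarded edges form no cycle, so at most $|t|$ consecutive calls have the same nonempty set. ∎

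**Theorem 3.** *Under (M), for every specification $t$, membership in $L(t)$ is decidable in space $O(N+n\log N)$. It is also decidable in time $2^nN^{O(1)}$ on a random access machine. In particular, $L(U)$ is PSPACE-complete.*

*Proof.* By Lemma 4 the recursion has depth $O(n)$. Since the sets on the stack are nested, it suffices to store, for each position, the number of sets containing it. This takes $O(n\log n)$ bits. A set $J$ under construction is stored as the set of the next level, and each call restores the counters before returning.

Apart from its set, a call holds a subterm, a loop index, a schedule and a bounded number of outcomes. With values represented by pointers into the trace, these take $O(\log N)$ bits. Matching uses $O(N)$ reusable space. This proves the space bound.

For the time bound, memoize the algorithm. There are at most $|t|\,2^n(nN+1)^d$ tasks, and each makes $O(n)$ calls. ∎

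An online monitor achieves the space bound by storing the trace. For plain specifications given as graphs in the input, the memoized algorithm takes time $2^n(n+|t|)^{O(1)}$. In this setting the base 2 is conditionally optimal.

**Proposition 1.** *Under SETH, there is no $\delta>0$ for which acceptance is decidable in time $(2-\delta)^n(n+|t|)^{O(1)}$, when the plain specification $t$ and its event universe are part of the input.*

*Proof.* Given a CNF with $m$ variables, identify assignments with subsequences $w$ of a trace $e_1\cdots e_m$ of distinct events. For each clause, write a finite automaton as a term $C_j$ whose residuals are all nullable. It consumes every such $w$, then consumes $\mathtt u$ iff $w$ satisfies the clause, and never consumes $\mathtt v$. It only needs to remember the last index read and one bit.

Put $X_{m+1}=(\bigwedge_jC_j)\cdot\mathtt u\cdot\mathtt v$. This term accepts $w\mathtt{uv}$ iff $w$ falsifies some clause. For $i\le m$, put $X_i=X_{i+1}\wedge(e_i|X_{i+1})$.

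By (∗), $X_1$ accepts $e_1\cdots e_m\mathtt{uv}$ iff $X_{m+1}$ accepts $w\mathtt{uv}$ for every $w$, that is, iff the CNF is unsatisfiable. The graph has polynomial size and $n=m+2$. ∎

### 5.2 Right-handed specifications

The logarithm in Theorem 3 pays for recording positions. For the right operand of a shuffle, positions are unnecessary. Its input is determined by the events the left operand consumes and the sets it refuses in between. This description takes a constant number of bits per consumed event.

**Theorem 4.** *If $t$ is plain and right-handed, then $L(t)\in\mathrm{ATIME}(n)$.*

*Proof.* Let $\mathrm{st}(s,w)$ be 0 if $s$ does not consume $w$, 2 if it accepts $w$, and 1 otherwise. We describe an alternating machine that verifies claims $\mathrm{st}(s,w)=c$ for subterms $s$ of $t$.

*Representation.* The word $w$ is represented by an explicit word followed by a list of erasers, each a partial function. The machine changes $w$ by appending an eraser or by starting afresh with an explicit word.

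To *test* that $w$ is in the domain of an eraser, it opens a separate universal branch, guesses the output, applies Lemma 1 and halts. In particular, it can test that $w$ equals, begins with, or ends with a given word.

*Moves.* The machine first guesses and tests either that $w$ is a particular word of length at most one, or that it begins with two particular letters. In the first case it answers from a finite table. In the second case it proceeds as follows, guessing the values in any subclaims and choosing universally which subclaim to verify.

- If $s$ is $\epsilon$ or an event, the value is 0.
- If $s$ is a union, the first letter determines the operand.
- If $s$ is an intersection, the value is the minimum of the operands' values on $w$.
- If $s=s_1|s_2$, guess $R=B_0^*a_1\cdots a_kB_k^*$ with $a_{j+1}\notin B_j$, and test that $w$ is in its domain. For every $0\le j\le k$ and event $e$, verify that
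$$\mathrm{st}(s_1,a_1\cdots a_je)=0\iff e\in B_j.$$
These conditions say that $s_1$ takes exactly $a_1\cdots a_k$ and that $R(w)=\mathrm{rest}(s_1,w)$. By (∗), the value is the minimum of $\mathrm{st}(s_1,a_1\cdots a_k)$ and $\mathrm{st}(s_2,R(w))$.
- If $s=s_1\cdot s_2$, guess a factorization $w=w_1w_2$. Write down and test only the shorter factor, together with the first letter $e$ of $w_2$ if it exists. Verify that $c_1=\mathrm{st}(s_1,w_1)\ge1$. If $w_2=\lambda$, the value is $\min(c_1,\mathrm{st}(s_2,\lambda))$. Otherwise verify that $\mathrm{st}(s_1,w_1e)=0$. The value is then 0 if $c_1=1$, and $\mathrm{st}(s_2,w_2)$ if $c_1=2$.

By induction on accepting computation trees, the machine accepts only true claims. It remains to show that correct guesses verify a true claim in linear time. A clock then cuts off all longer branches.

*Time.* In the concatenation move, let $k$ be the length of the shorter factor. Each of $w_1$, $w_1e$ and $w_2$ either is explicit of length at most $k+1$, or results from erasing a known prefix or suffix of length at most $k$. So the move takes time $O(k+1)$. Each of these words has length at most $\min(|w|,|w|-k+1)$.

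Entering the right operand of a shuffle takes time $O(k+1)$ and removes $k$ letters. Thus every move, except entry into the left operand of a shuffle, shortens the word by some $\Delta\ge0$ and takes time $O(\Delta+1)$.

An exceptional move takes time $O(|w|+1)$ and lengthens the word by at most one. Since $t$ is right-handed, it leaves the current component. It therefore occurs at most $|t|$ times on a branch.

A move along a guarded edge shortens the word, so a branch has $O(n)$ moves. Their total time is $O(n)$, and so is the size of every representation. A branch ends with at most one application of Lemma 1, which takes time $O(n)$. ∎

In particular, these specifications have monitors with linear memory. Together, Theorems 2 and 4 give an exact characterization.

**Corollary 2.** *A language belongs to $\mathrm{ATIME}(n)$ iff it is many-one reducible in deterministic linear time to $L(t)$ for some plain right-handed specification $t$.*

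### 5.3 Unmixed specifications

The hard specifications repeatedly copy a trace and filter the copies differently. We now show that excluding this combination from the recursion keeps residuals small.

**Theorem 5.** *Under (M), the residuals of a fixed unmixed specification have $N^{O(1)}$ distinct subterms. The rewriting monitor can be implemented in polynomial time by sharing equal subterms.*

*Proof.* Suppose the trace is consumed. Form the tree of tasks obtained from $(t,\{1,\dots,n\},\emptyset)$ by repeatedly taking children.

By Lemma 3, every subterm of the residual is either the final term of a task in this tree, or an instance of a subterm of $t$ with values from the trace. There are at most $|t|(N+1)^d$ such instances. It therefore suffices to count distinct tasks.

Take a task $(s,I,\rho)$ with $s$ in a component $K$. Consider the tasks reached from it while staying in $K$, together with their children. Since $t$ is unmixed, one of two cases applies.

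- *$K$ contains no shuffle.* Each child has its parent's set, or an initial or final segment of it. All sets are therefore intervals of $I$, and there are at most $n^2+1$ of them.
- *$K$ contains no branching intersection.* The children in $K$ of any task have disjoint sets. So at each depth, at most $n$ tasks in $K$ have a nonempty set. By Lemma 4 there are at most $n^2|t|$ such tasks. With their children, they have at most $2n^2|t|+1$ distinct sets.

In either case we obtain at most
$$p=|t|\,(2n^2|t|+1)\,(nN+1)^d$$
distinct tasks. A path visits at most $|t|$ components, so the whole tree has at most $p+p^2+\cdots+p^{|t|}$ distinct tasks. This proves the first claim.

Store the residual as a graph with $S$ nodes. For the next event, compute nullability, and then determine the rule and generated substitution at each node, in dependency order along the unguarded edges.

Each node of the new residual is an instance of an old node or of that node's successor. The new residual thus has a graph with at most $2S(N+1)^d$ nodes, constructible in polynomial time. Discard unreachable nodes and merge those denoting equal trees by partition refinement. By the first claim, the graph has polynomial size after every event. ∎

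The exponent may depend on the specification. The condition is checked by computing the components of its graph.

The condition does allow intersection and shuffle on a common cycle. For example, a queue can be specified in the usual RML style by
$$t=\{\mathsf{let}\ x;\ \mathit{enq}(x)\cdot((\mathit{deq}\,|\,t)\wedge V)\}\vee\epsilon.$$
Here $V$ checks that the next dequeued value is $x$ and does not refer to $t$, so the intersection is not branching.

**Corollary 3.** *Under (M), every specification without intersection, and every specification without shuffle, can be monitored in polynomial time. With both operators the problem can be PSPACE-complete, even without variables.*

## 6 Related work

**RML and rewriting-based monitors:** The calculus and its implementation are described in [1, 2]. We use only the operational semantics of [1]. The closest result on monitor size is due to Ancona and Ferrando [3], who prove that partial derivatives of regular expressions with shuffle have size at most quadratic in the expression. Their setting has neither intersection nor general recursion. Roşu [9] gives non-elementary space lower bounds for monitoring safety properties described by extended regular expressions. Those bounds grow with the specification, whereas Theorem 1 fixes it.

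**Shuffle:** Mayer and Stockmeyer [10] show that membership for regular expressions with shuffle is NP-complete when the expression is part of the input. Shoudai [11] describes a P-complete language by a single expression with iterated shuffle and intersection. Ogden, Riddle and Rounds [12] give two deterministic context-free languages whose shuffle is NP-complete. All three results concern nondeterministic shuffle, as used in the trace expressions that preceded RML [4].

Comparing [12] with Corollary 3 shows that determinism does help in the absence of intersection, unless P = NP. With intersection, the worst case gains nothing at the level of polynomial-time reductions. Indeed, for plain terms, trying both operands of each union and all splits in the recursion of Section 5.1 decides the nondeterministic semantics in polynomial space. That problem therefore reduces to $L(U)$.

**Grammars and automata:** Conjunctive grammars combine recursion with intersection and have polynomial parsing algorithms [13]. Their automata use tree-shaped stacks [14], which resemble shuffle-free residuals. The interval count in Theorem 5 is the familiar argument behind tabular and packrat parsing [15]. Loff, Moreira and Reis [16] use padding to reveal the computational power of parsing expression grammars, another left-preferential formalism, and obtain a P-complete language. Theorem 2 uses padding in a similar spirit.

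Two further ingredients are classical. The synchronization of a controller with stack processes in Theorem 2 follows CSP [17]. Halving in two directions, as in Lemma 1, follows Paterson's treatment of space-time diagrams [18].

## 7 Conclusion

Determinism leaves an RML monitor with a single state, but computing the verdict can be PSPACE-complete for a fixed specification without data. Under (M), nearly linear memory always suffices, and polynomial time suffices whenever recursion keeps branching intersection apart from shuffle. Plain right-handed specifications capture alternating linear time up to linear-time reductions.

Two questions remain open. We have not determined whether Theorem 4 holds without right-handedness; for arbitrary plain specifications, our space bound is $O(n\log n)$. Also, being unmixed is sufficient for efficient monitoring but not necessary, and a finer static analysis could admit more specifications.

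## References

1. D. Ancona, A. Ferrando, V. Mascardi. Can determinism and compositionality coexist in RML? *EPTCS* 322, 13–32, 2020.
2. D. Ancona, L. Franceschini, A. Ferrando, V. Mascardi. RML: Theory and practice of a domain specific language for runtime verification. *Science of Computer Programming* 205, 2021.
3. D. Ancona, A. Ferrando. On the space complexity of partial derivatives of regular expressions with shuffle. arXiv:2508.17451, 2025.
4. D. Ancona, A. Ferrando, V. Mascardi. Comparing trace expressions and linear temporal logic for runtime verification. *LNCS* 9660, 47–64, 2016.
5. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
6. L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
7. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 2001.
8. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
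9. G. Roşu. On safety properties and their monitoring. *Scientific Annals of Computer Science* 22, 2012.
10. A. Mayer, L. Stockmeyer. The complexity of word problems – this time with interleaving. *Information and Computation* 115, 1994.
11. T. Shoudai. A P-complete language describable with iterated shuffle. *Information Processing Letters* 41, 1992.
12. W. Ogden, W. Riddle, W. Rounds. Complexity of expressions allowing concurrency. *POPL*, 185–194, 1978.
13. A. Okhotin. Conjunctive grammars. *Journal of Automata, Languages and Combinatorics* 6, 2001.
14. T. Aizikowitz, M. Kaminski. Conjunctive grammars and alternating pushdown automata. *Acta Informatica* 50, 2013.
15. B. Ford. Packrat parsing: simple, powerful, lazy, linear time. *ICFP*, 2002.
16. B. Loff, N. Moreira, R. Reis. The computational power of parsing expression grammars. *Journal of Computer and System Sciences* 111, 2020.
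17. C. A. R. Hoare. *Communicating Sequential Processes*. Prentice Hall, 1985.
18. M. Paterson. Tape bounds for time-bounded Turing machines. *Journal of Computer and System Sciences* 6, 1972.
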